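# EXACT HELLINGER ASYMPTOTICS FOR THE MAXIMUM LIKELIHOOD ESTIMATOR IN THE CONVOLUTION MODEL WITH A PIECEWISE MONOTONIC KERNEL JUMPING ONLY AT THE ENDPOINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum likelihood estimator of a convolution density is studied when the kernel and the mixing distribution are supported on $[0,1]$. For bounded, piecewise monotonic kernels, its Hellinger error is shown to be $O_P(n^{-1/3})$, uniformly over all mixing distributions. If such a kernel is continuous on $[0,1]$ and positive at $0$ or at $1$, then $n^{1/3}$ times the error converges to an explicit constant, for every mixing distribution.

**Keywords:** maximum likelihood estimator, Hellinger distance, deconvolution, isotonic regression, Chernoff distribution.

**Mathematics Subject Classification:** 62G07, 62G20.

## 1. INTRODUCTION

Let $k$ be a known, bounded density vanishing outside $[0,1]$, and let $\Theta$ be the set of probability measures on $[0,1]$. We observe a sample $X_1,\dots,X_n$ from a distribution $P$ with density
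$$f_0=f_{\theta_0}\in\mathcal F=\Big\{f_\theta=\int k(\cdot-y)\,d\theta(y):\ \theta\in\Theta\Big\}.$$
Let $\hat f_n=f_{\hat\theta_n}$ be any maximum likelihood estimator (MLE) over $\mathcal F$. One exists, for instance, if $k$ is upper semicontinuous. We study its error in the Hellinger distance, given by
$$h^2(f,f')=\frac12\int\big(\sqrt f-\sqrt{f'}\big)^2dx.$$

For the kernels $2x$ and $3-12x(1-x)$, the rate $n^{-3/8}(\log n)^{1/8}$ was stated by van de Geer [2, 3]. Majerski [10] found a gap in the entropy calculation and proved the bound $O_P(n^{-1/3}(\log n)^{1/6})$. He took $\theta_0$ uniform for the first kernel, and with a density bounded away from zero and infinity for the second.

We call a function a *monotonic piece* if it is bounded and non-negative, has a positive integral, is monotonic on an interval and vanishes outside that interval. We call $k$ *piecewise monotonic* if it is a finite sum of such pieces. For these kernels we prove the bound $O_P(n^{-1/3})$ uniformly in $\theta_0\in\Theta$ (Theorem 2).

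Our main result (Theorem 4) determines the error exactly when $k$ is also continuous on $[0,1]$ and $k(0)+k(1)>0$, as both kernels above are. For **every** $\theta_0\in\Theta$,
$$n^{2/3}h^2(\hat f_n,f_0)\xrightarrow{P}2^{-5/3}\,\mathbb EZ^2\int_{g>0}g(y)^{2/3}\Big(\frac{k(0)^2}{f_0(y)}+\frac{k(1)^2}{f_0(1+y)}\Big)^{1/3}dy.$$
Here $g$ is the almost everywhere derivative of the distribution function $F_0$ of $\theta_0$. The variable $Z$ has the Chernoff distribution, that is, it minimizes $\mathbb B(s)+s^2$ for a two-sided Brownian motion $\mathbb B$. Its law is continuous and symmetric, and $\mathbb EZ^2\approx0.2636$.

The closest earlier results of this type concern estimators defined as slopes of convex minorants. Durot [1] and Lopuhaä and Musta [9] obtained limits, and central limit theorems, for their $L_p$ and Hellinger losses when the target is smooth and strictly monotonic. For the uniform kernel, our model is a current status model, in which the MLE has this form and cube-root asymptotics are classical (see [3, 6]). In general the MLE has no such representation.

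The bracket in our formula also appears in the pointwise limit law conjectured for decreasing kernels in [7] (see also [5]). We borrow from those works the idea of comparing the MLE with a "toy" estimator that uses the true distribution. Our comparison is global, and it needs neither a pointwise law for the MLE nor regularity of $\theta_0$.

The rest of this section collects notation and technical tools. Section 2 contains the uniform rate and lower bounds, and Section 3 the exact limit.

We write $\varepsilon=n^{-1/3}$. The empirical measure is $P_n$, the Lebesgue measure of $A$ is $|A|$, and $\|\cdot\|_p$ is the Lebesgue $L_p$-norm. The pointwise total variation of $\phi$ is $\operatorname{var}\phi$. Positive constants $c,C$ do not depend on $n$. Outer probabilities are used where necessary.

Let $H_B(\delta,\Phi,\mu)$ be the logarithm of the number of brackets of $L_2(\mu)$-size $\delta$ needed to cover $\Phi$. For monotonic functions with values in $[0,1]$ and any probability measure $\mu$, it is at most $C/\delta$ [13, Theorem 2.7.5]. By the Jordan decomposition, if the members of $\Phi$ vanish outside $[0,2]$ and have variation at most $V$, then
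$$H_B(\delta,\Phi,\mathbf 1_A\,dx)\le CV|A|^{1/2}/\delta,\qquad A\subset[0,2].\tag{1}$$
We also use [13, Lemma 3.4.2]: if $|\phi|\le1$ and $\int\phi^2dP<\delta^2$ for all $\phi\in\Phi$, then
$$\mathbb E\sup_{\phi\in\Phi}\Big|\int\phi\,d(P_n-P)\Big|\le\frac{C\mathcal J}{\sqrt n}\Big(1+\frac{\mathcal J}{\delta^2\sqrt n}\Big),\qquad \mathcal J=\int_0^\delta\sqrt{1+H_B(u,\Phi,P)}\,du.\tag{2}$$
The next statement is a special case of [14, Theorem 1].

**Theorem 1 (see [14]).** *If $H_B(\delta,\{\sqrt f:f\in\mathcal F\},dx)\le V/\delta$ for all $\delta>0$, then, with universal constants,*
$$P\big(h(\hat f_n,f_0)\ge t\big)\le4e^{-cnt^2}\qquad\text{for }t\ge C(V/n)^{1/3}.$$

Write $X_i=Q(U_i)$, where $Q$ is the quantile function of $P$ and the $U_i$ are uniform. By [8], for each $n$ we may construct the sample together with a Brownian motion $W$ so that
$$\sup_{0\le t\le1}\Big|\frac1n\sum_i\mathbf 1\{U_i\le t\}-t-\frac{W(t)-tW(1)}{\sqrt n}\Big|=O_P\Big(\frac{\log n}n\Big).$$
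For $\phi$ of bounded variation, define the pathwise Riemann–Stieltjes integral
$$\xi(\phi)=n^{-1/2}\int_0^1\phi(Q(t))\,dW(t).$$
Two such functions that agree outside a countable set have the same integral. For non-random $\phi$, the variable $\xi(\phi)$ is centered normal with variance $n^{-1}\int\phi^2dP$.

**Lemma 1.** *Let $\phi_n$ be random functions vanishing outside $[0,2]$, which may depend on the sample and on $W$. Suppose that $\operatorname{var}\phi_n=O_P(1)$ and $\|\phi_n\|_2=O_P(\varepsilon)$. Then:*

(a) *$\int\phi_n\,d(P_n-P)=\xi(\phi_n)+o_P(\varepsilon^2)$;*

(b) *if $\|\phi_n\|_1=o_P(\varepsilon)$, then $\xi(\phi_n)=o_P(\varepsilon^2)$;*

(c) *$\xi(v\cdot(\phi_n*\nu))=o_P(\varepsilon^2)$ for every fixed atomless finite signed measure $\nu$ and every fixed $v$ of bounded variation vanishing outside $[0,2]$.*

*Proof.* Put $\psi=\phi_n\circ Q$. Then $\operatorname{var}\psi\le\operatorname{var}\phi_n$, and $\|\psi\|_p\le C\|\phi_n\|_p$ because $f_0$ is bounded.

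(a) Integration by parts bounds the difference by $O_P(n^{-1}\log n)+n^{-1/2}|W(1)|\,\|\psi\|_1=O_P(n^{-5/6})$.

(b) We use the familiar device of thresholding Haar coefficients. Consider the event on which $\operatorname{var}\psi\le V$, $\|\psi\|_2\le V\varepsilon$ and $\|\psi\|_1\le\alpha\varepsilon$. The Lévy expansion of $W$ converges uniformly, so
$$\int\psi\,dW=W(1)\int\psi+\sum_{j\ge0}\sum_{l=1}^{2^j}\beta_{jl}z_{jl},$$
where the $\beta_{jl}$ are the Haar coefficients of $\psi$ and the $z_{jl}$ are standard normal. We have
$$\sum_l|\beta_{jl}|\le\min(V2^{-j/2},\alpha\varepsilon2^{j/2}).$$
Choose $j_0$ with $1\le2^{j_0}\varepsilon<2$. For $t>0$, put
$$t_j=t+2\sqrt{(j-j_0)_+},\qquad \zeta^2=W(1)^2+\sum_{j,l}(|z_{jl}|-t_j)_+^2.$$
Since $\mathbb E(|z_{jl}|-t_j)_+^2\le e^{-t_j^2/2}$, we have $\mathbb E\,\varepsilon\zeta^2\le\varepsilon+Ce^{-t^2/2}$. The bound $|z_{jl}|\le(|z_{jl}|-t_j)_++t_j$ and the Cauchy–Schwarz inequality give
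$$\varepsilon^{-2}|\xi(\phi_n)|\le V\varepsilon^{1/2}\zeta+C\sum_{i\in\mathbb Z}\big(t+2\sqrt{i_+}\big)\min(V2^{-i/2},\alpha2^{i/2}).$$
The series tends to zero as $\alpha\to0$. It remains to take $V$ large, then $t$ large, and then $\alpha$ small.

(c) Assume $\nu\ne0$ and put $\beta^2=\sup_x|\nu|[x,x+\varepsilon]$, so that $\beta\to0$. Divide $[0,2]$ into $m=\lceil1/(\beta\varepsilon)\rceil$ equal intervals. Let $e_i$ be their $L_2$-normalized indicators, and let $\bar\phi_n$ be the projection of $\phi_n$ on their span.

Averaging increases neither the variation nor the $L_2$-norm, and $\|\phi_n-\bar\phi_n\|_1\le2m^{-1}\operatorname{var}\phi_n=o_P(\varepsilon)$. Hence (b) applies to $v\cdot((\phi_n-\bar\phi_n)*\nu)$. Moreover,
$$\xi\big(v\cdot(\bar\phi_n*\nu)\big)^2\le\|\phi_n\|_2^2\sum_{i=1}^m\xi\big(v\cdot(e_i*\nu)\big)^2.$$
For large $n$, $\|e_i*\nu\|_2^2\le\|e_i*\nu\|_1\|e_i*\nu\|_\infty\le C\beta^2$. The last sum therefore has mean at most $Cm\beta^2/n=O(\beta\varepsilon^2)$. □

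The second lemma concerns isotonic regression in white noise. Its pointwise part goes back to Prakasa Rao [11], and we follow the switching argument of [4]. Risk bounds without smoothness were derived from the min-max formula in [15].

**Lemma 2.** *Let $E=[l,m)\subset[0,1]$, and let $J$ have bounded variation on $E$, with $\inf_EJ>0$. Let $M$ be a continuous centered Gaussian process on $[l,m]$ with independent increments and variance $\Gamma(y)=\int_l^yJ$. There are random non-decreasing, right-continuous functions $\tilde F=\tilde F_n:E\to[0,1]$ with the following properties, where $u_n=\varepsilon^{-1}(\tilde F-F_0)\mathbf 1_E$ and $\gamma=(4g/J)^{1/3}$.*

(a) *For all non-decreasing $F:E\to[0,1]$,*
$$n^{-1/2}\int_E(F-\tilde F)\,dM\le\int_EJ(F-\tilde F)(\tilde F-F_0).$$

(b) *$\sup_n\mathbb E\int|u_n|^{5/2}<\infty$, and $u_n(y)\to\gamma(y)Z$ in distribution for almost every $y\in E$.*

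(c) *For bounded measurable $q$, $1\le p\le2$ and an atomless finite signed measure $\nu$,*
$$\int q|u_n|^p\xrightarrow{P}\mathbb E|Z|^p\int_Eq\gamma^p,\qquad\|(qu_n)*\nu\|_2\xrightarrow{P}0.$$

*Proof.* Put $Y(y)=\int_l^yF_0J+n^{-1/2}M(y)$. Let $\bar Y(y)=\int_l^y\bar FJ$ be the greatest convex minorant of $Y$ in the time scale $\Gamma$, with right-continuous slope $\bar F$. At interior points,
$$\bar F(y)=\inf_{t>y}\sup_{s\le y}\frac{Y(t)-Y(s)}{\Gamma(t)-\Gamma(s)}.\tag{3}$$
Let $\tilde F$ be $\bar F$ truncated to $[0,1]$.

(a) The function $R=Y-\bar Y\ge0$ vanishes at $l$, at $m$ and on the support of $d\tilde F$. Thus $\int(F-\tilde F)\,dR=-\int R\,dF\le0$. Also $(F-\tilde F)(\bar F-\tilde F)\le0$ pointwise. Together these give $\int(F-\tilde F)(dY-\tilde FJ\,dy)\le0$, which is (a).

(b) Let $0<w<\rho(y):=\min(y-l,m-y)$. Taking $t=y+w$, and then $s=y-w$, in (3), we get
$$|\tilde F(y)-F_0(y)|\le F_0(y+w)-F_0(y-w)+(nw)^{-1/2}\zeta_{y,w}.\tag{4}$$
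By Brownian scaling, $\zeta_{y,w}$ is at most a constant times the sum of two variables distributed as $\sup_{t\ge1}|\mathbb B(t)|/t$. Its moments are therefore bounded uniformly in $y$ and $w$.

Let $g^*(y)=1+\sup_{w>0}(F_0(y+w)-F_0(y-w))/w$, and choose $w=\min(\varepsilon g^*(y)^{-2/3},\rho(y)/2)$. Since also $|\tilde F-F_0|\le1$,
$$\mathbb E|u_n(y)|^{5/2}\le Cg^*(y)^{5/6}+C\varepsilon^{-5/2}\min\{1,(n\rho(y))^{-5/4}\}.$$
The Hardy–Littlewood inequality gives $|E\cap\{g^*>t\}|\le C/t$, so the first term is integrable. The second has integral $O(\varepsilon^{1/2})$. This proves the moment bound.

Call an interior point $y$ regular if $F_0$ is differentiable and $J$ is continuous at $y$. Almost every point is regular. If $y$ is regular and $g(y)=0$, then (4), with $w$ an arbitrarily large multiple of $\varepsilon$, shows that $u_n(y)\to0$ in probability.

Let $y$ be regular with $g(y)>0$, and put $\lambda=F_0(y)+\varepsilon z$. Let $y+\varepsilon s_n$ minimize $Y-\lambda\Gamma$. By (3), $s_n>0$ implies $\bar F(y)\le\lambda$, and $s_n\le0$ implies $\bar F(y)\ge\lambda$. The increment of $\varepsilon^{-2}(Y-\lambda\Gamma)$ between $y$ and $y+\varepsilon s$ converges in distribution, locally uniformly in $s$, to
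$$J(y)\big(g(y)s^2/2-zs\big)+J(y)^{1/2}\,\mathbb B(s).$$
Monotonicity and $g(y)>0$ give $|F_0(t)-F_0(y)|\ge c|t-y|$ on all of $E$. Hence the rescaled drift is at least $cs^2-C|s|$, while the noise is a Brownian motion evaluated at times bounded by $C|s|$. It follows that $s_n$ is tight.

By the argmax theorem [13, Theorem 3.2.2], $s_n$ converges in distribution to the minimizer of the limit process, which has the law of $(z+\gamma(y)Z)/g(y)$. Since $0<F_0(y)<1$, the truncation has no asymptotic effect, and $u_n(y)\to\gamma(y)Z$.

(c) At two distinct regular points, the rescaled processes on compact sets eventually use disjoint increments of $M$. So $u_n(y)$ and $u_n(y')$ converge jointly to independent symmetric variables.

Let $u_n^A$ be $u_n$ truncated to $[-A,A]$. By bounded convergence, the mean of $\int q|u_n^A|^p$ tends to $\int_Eq\,\mathbb E\min(|\gamma Z|,A)^p$, and its variance tends to zero. Likewise,
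$$\mathbb E\|(qu_n^A)*\nu\|_2^2=\iiint\mathbb E\big[(qu_n^A)(x-s)\,(qu_n^A)(x-t)\big]\,dx\,d\nu(s)\,d\nu(t)\to0,$$
because the diagonal $s=t$ is $|\nu|\otimes|\nu|$-null. By (b), $\mathbb E\int u_n^2\mathbf 1\{|u_n|>A\}\le CA^{-1/2}$, so we may let $A\to\infty$. □

## 2. CONVOLUTION MODEL WITH A PIECEWISE MONOTONIC KERNEL

From now on, $k=\sum_ik_i$ is a finite sum of monotonic pieces. Fix $r,c_0>0$ such that each non-increasing piece, whose interval has left endpoint $\alpha$, is at least $c_0$ on $(\alpha,\alpha+2r]$. We require the mirror condition of the non-decreasing pieces. The proofs treat non-increasing pieces, and the others follow by reflection.

The logarithm in [10] comes from integrating $1/f_0$ near the zeros of $f_0$. The next lemma avoids this integral.

**Lemma 3.** $\sup_{\theta\in\Theta}\operatorname{var}\sqrt{f_\theta}<\infty$.

*Proof.* The triangle inequality for the Euclidean norm gives $\operatorname{var}\sqrt{\sum q_i}\le\sum\operatorname{var}\sqrt{q_i}$ for non-negative $q_i$. After splitting $k$ and $\theta$ and translating, it suffices to consider $q=k_i*\mu$, where $\alpha=0$ and $\mu$ is a measure on $[0,r]$ of mass at most one.

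On $(r,\infty)$, the function $q$ is bounded and non-increasing. For $x\le r$, put $U(x)=\mu(-\infty,x]$ if $k_i(0)>0$, and $U(x)=\mu(-\infty,x)$ otherwise. Then
$$c_0U(x)\le q(x)\le U(x)\sup k_i,$$
and the variation of $q$ on $(-\infty,x]$ is at most $2U(x)\sup k_i$.

On the interval $A_j=\{x\le r:2^{-j-1}<U(x)\le2^{-j}\}$, therefore, $q$ lies between $c2^{-j}$ and $C2^{-j}$ and has variation at most $C2^{-j}$. Hence $\operatorname{var}(\sqrt q\,\mathbf 1_{A_j})\le C2^{-j/2}$. Summing over $j\ge0$ completes the proof. □

Lemma 3, inequality (1) and Theorem 1 yield the uniform rate.

**Theorem 2.** *If $k$ is piecewise monotonic, there are constants $c,C$, depending only on $k$, such that for all $n$ and all $\theta_0\in\Theta$,*
$$P\big(h(\hat f_n,f_0)\ge t\big)\le4e^{-cnt^2}\qquad\text{for }t\ge Cn^{-1/3}.$$
*In particular, each moment of $n^{1/3}h(\hat f_n,f_0)$ is bounded uniformly in $n$ and $\theta_0$.*

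Put $a=k(0+)$ and $b=k(1-)$. The distributional derivative of $k$ is a finite signed measure $\kappa=a\delta_0-b\delta_1+\nu$, with $\nu$ carried by $(0,1)$. Let $D$ be the difference of the distribution functions of $\theta,\theta'\in\Theta$. It vanishes outside $[0,1)$, and except on a countable set,
$$f_\theta-f_{\theta'}=D*\kappa=TD+D*\nu,\qquad\text{where }TD(x)=aD(x)-bD(x-1).\tag{5}$$

**Lemma 4.** (a) *If $a+b>0$, then $\|D\|_2\le Ch(f_\theta,f_{\theta'})$, with $C$ depending only on $k$.*

(b) *Let $S$ be compact, with $\theta_0(y-r,y)>0$ and $\theta_0(y,y+r)>0$ for all $y\in S$. Then $|\kappa|(x-S)\le Cf_0(x)$ for all $x$. Consequently, if $D$ vanishes outside $S$,*
$$(|D|*|\kappa|)^2\le Cf_0\cdot(D^2*|\kappa|).\tag{6}$$

*Proof.* (a) If $a>0$, choose $\lambda>0$ with $\int e^{-\lambda s}d|\nu|(s)\le a/2$. By (5) and Young's inequality,
$$\|e^{-\lambda x}(f_\theta-f_{\theta'})\mathbf 1_{[0,1]}\|_2\ge\tfrac a2\|e^{-\lambda x}D\|_2.$$
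If $b>0$, use the interval $[1,2]$ and the weight $e^{\lambda x}$, with $\int e^{\lambda(s-1)}d|\nu|(s)\le b/2$. Finally, $\|f_\theta-f_{\theta'}\|_2\le Ch(f_\theta,f_{\theta'})$ because $k$ is bounded.

(b) The two masses in the assumption are lower semicontinuous in $y$, so they are bounded away from zero on $S$. It suffices to bound $|dk_i|(x-S)$ for one piece. This is zero unless $x-S$ meets $[\alpha,\infty)$. In that case, let $z=x-y$ be the smallest point of the intersection.

If $z\le\alpha+r$, then $|dk_i|(x-S)\le2\sup k_i$ and $f_0(x)\ge c_0\theta_0(y-r,y)$. If $z>\alpha+r$, then $|dk_i|(x-S)\le k_i(z-)$ and $f_0(x)\ge k_i(z-)\theta_0(y,y+r)$. This proves the first claim, and (6) follows by the Cauchy–Schwarz inequality. □

We next show that no estimator has a better uniform rate when $a+b>0$, and that bounded variation of $k$ would not suffice in Theorem 2.

**Theorem 3.** (a) *Let $k$ be piecewise monotonic with $a+b>0$. For large $n$, every estimator $f_n$ satisfies $\sup_\theta\mathbb E_\theta h^2(f_n,f_\theta)\ge cn^{-2/3}$, even if $\theta$ is restricted to have a density between $1/2$ and $3/2$.*

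(b) *There is a continuous kernel of bounded variation, supported on $[0,1]$, such that for large $n$ every estimator satisfies $\sup_{\theta\in\Theta}\mathbb E_\theta h^2(f_n,f_\theta)\ge cn^{-1/2}(\log n)^{-3}$.*

*Proof.* We use Assouad's lemma (see [12, Theorem 2.12]) in the following form. Let $f_\omega$, $\omega\in\{0,1\}^m$, be densities such that $h^2(f_\omega,f_{\omega'})$ is at least $c/n$ times the Hamming distance, and at most $C/n$ when that distance is one. Then, for large $n$, every estimator has maximal risk at least $c'm/n$.

(a) Divide $S=[1/4,3/4]$ into $m=\lceil n^{1/3}\rceil$ equal intervals. Let $D_l$ be the tent function with slopes $\pm1/2$ on the $l$-th interval, so that $\|D_l\|_2^2\asymp1/n$. Take the distribution functions $y+\sum_l\omega_lD_l(y)$. Lemma 4(a) gives the required separation. With $\theta_0$ uniform we have $f_\omega\ge f_0/2$, and (6) gives the bound for neighbours.

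(b) Let $\Lambda(x)=\min(x,1-x)_+$, and define $k$, with a normalizing constant $c$, by
$$\sqrt{k(x)}=c\sum_{i\ge10}i^{-2}\Lambda\big(2^i(x-1/i)\big).$$
The bumps are disjoint, and $k$ is continuous and of bounded variation. Choose $j$ with $j^24^j\asymp n$, and put $m=\lfloor2^j/(8j^2)\rfloor$. Let $\theta_\omega$ give mass $1/m$ to each of the points $(2l+\omega_l)2^{-j}$, $0\le l<m$.

On $[1/j,\,1/j+1/(4j^2)]$, the density $f_\omega$ consists only of disjoint translates of the $j$-th bump. Each has mass of order $j^{-4}2^{-j}/m\asymp1/n$, which gives the separation. For neighbours,
$$h^2(f_\omega,f_{\omega'})\le\frac1mh^2\big(k,k(\cdot-2^{-j})\big)\le\frac Cm\Big(\sum_ii^{-2}\min(2^{-i/2},2^{i/2-j})\Big)^2\le\frac{Cj^{-4}2^{-j}}m\le\frac{C'}{n}.$$
Since $m\asymp n^{1/2}(\log n)^{-3}$, the claim follows. □

## 3. CONVOLUTION MODEL WITH A KERNEL JUMPING ONLY AT THE ENDPOINTS

Assume now that the restriction of $k$ to $[0,1]$ is continuous, so that $\nu$ is atomless. Put
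$$I(y)=\frac{a^2}{f_0(y)}+\frac{b^2}{f_0(1+y)},\qquad L=2^{-5/3}\,\mathbb EZ^2\int_{g>0}(g^2I)^{1/3}dy,$$
where a term with zero numerator is omitted. By Lemma 4(b) with $S=\{y\}$, $I(y)$ is finite whenever $g(y)>0$.

**Theorem 4.** *Let $k$ be piecewise monotonic and continuous on $[0,1]$, with $k(0)+k(1)>0$. For every $\theta_0\in\Theta$, the constant $L$ is finite and*
$$n^{2/3}h^2(\hat f_n,f_0)\to L$$
*in probability and in mean of every order. In particular, $h(\hat f_n,f_0)=o_P(n^{-1/3})$ if and only if $\theta_0$ is singular with respect to the Lebesgue measure. Moreover, the distribution function $\hat F_n$ of $\hat\theta_n$ satisfies*
$$n^{p/3}\int|\hat F_n-F_0|^p\xrightarrow{P}\mathbb E|Z|^p\int_{g>0}(4g/I)^{p/3},\qquad1\le p\le2.$$

*Proof.* We first check that $L<\infty$. If $a>0$, choose $\rho\in(0,1)$ with $k\ge a/2$ on $[0,\rho]$. On any interval $(l,l+\rho]$ we have $f_0\ge\frac a2(F_0-F_0(l))$. Integrating over the part of this interval where $g>0$, Hölder's inequality gives
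$$\int\frac{g^{2/3}}{(F_0-F_0(l))^{1/3}}\le\Big(\int\frac{g}{(F_0-F_0(l))^{1/2}}\Big)^{2/3}\le2^{2/3}.$$
The term containing $b$ is treated symmetrically.

We shall construct a random $f^*\in\mathcal F$ whose loss can be computed, and then show that $\hat f_n$ is close to it.

*Step 1. Separating the zeros of $f_0$.* Let
$$O=\{x\in(0,1):k(x)>0\}+\operatorname{supp}\theta_0.$$
The first summand is a finite union of open intervals. So is $O$, since it is bounded and open and the lengths of its components are bounded below. The density $f_0$ vanishes outside $\bar O$. It is bounded away from zero on compact subsets of $O$, because its minorant $(k\mathbf 1_{(0,1)})*\theta_0$ is lower semicontinuous and positive on $O$.

Call a component of $\mathbb R\setminus\operatorname{supp}\theta_0$ a *gap* if its length is at least $r$. Let $N$ be the finite set consisting of $0$, $1$, the finite endpoints of the gaps, and the fractional parts of the boundary points of $O$. Fix a small $\eta\in(0,1)$, and put
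$$E=[0,1]\setminus\bigcup_{z\in N}[z-\eta,z+\eta).$$
This is a finite union of intervals $E_j=[l_j,m_j)$ whose closures avoid $N$. Constants may depend on $\eta$ unless stated otherwise.

Let $S$ be the union of the closures of those $E_j$ that do not lie in a gap. It meets the closure of no gap, so Lemma 4(b) applies to it. Also, $g=0$ on $E\setminus S$.

On each of the intervals $E_j$ and $1+E_j$, the density $f_0$ either vanishes or is bounded away from zero. Let $G$ be the union of the intervals of the second kind, and put
$$B=\{f_0>0\}\setminus G,\qquad v=\mathbf 1_G/f_0,\qquad J(y)=a^2v(y)+b^2v(1+y)\quad(0\le y<1),$$
with $v=0$ outside $G$. Then $|B|\le4\eta\,\#N$, and $v$ has bounded variation. On each $E_j$, the function $J$ either vanishes or is bounded away from zero.

Lemma 4(b) gives $a\le Cf_0(y)$ and $b\le Cf_0(1+y)$ for $y\in S$. Hence $J=I>0$ on $E\cap S$, and $TD$ vanishes outside $G$ whenever $D$ vanishes outside $E\cap S$. For $D,D'$ vanishing outside $[0,1)$,
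$$\int v\,TD\,TD'=\int JDD'.\tag{7}$$

*Step 2. Construction of $f^*$.* On each $E_j$ where $J>0$, apply Lemma 2 to
$$M_j(y)=\sqrt n\,\xi\big(v\,T\mathbf 1_{[l_j,y)}\big).$$
This process is continuous and Gaussian, and by (7) it has the required covariance. We obtain $\tilde F$ on these intervals. Elsewhere put $\tilde F=F_0$, and write $\tilde D=\tilde F-F_0$.

The identity $\xi(vT(D\mathbf 1_{E_j}))=n^{-1/2}\int_{E_j}D\,dM_j$ holds pathwise for step functions. It extends to all $D$ of bounded variation by uniform approximation with bounded variations. Summing Lemma 2(a) over the intervals, we get
$$\xi\big(vT(\hat F_n-\tilde F)\big)\le\int J(\hat F_n-\tilde F)\tilde D.\tag{8}$$

For $y\in E_j\subset S$, let $F^*(y)$ be $\tilde F(y)$ truncated to the interval
$$\big[\max\{F_0(l_j),F_0(y)-\sqrt\varepsilon\},\ \min\{F_0(m_j),F_0(y)+\sqrt\varepsilon\}\big].$$
Elsewhere put $F^*=F_0$. Then $F^*$ is the distribution function of some $\theta^*\in\Theta$. Write $f^*=f_{\theta^*}$ and $D^*=F^*-F_0$.

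We have $|D^*|\le\min(|\tilde D|,\sqrt\varepsilon)$. At almost every $y\in E_j$ with $g(y)>0$, Lemma 2(b) and the inequalities $F_0(l_j)<F_0(y)<F_0(m_j)$ show that $P(D^*(y)=\tilde D(y))\to1$. At almost every other point, $\tilde D(y)=o_P(\varepsilon)$. The moment bound in Lemma 2(b) gives uniform integrability, so
$$\|D^*-\tilde D\|_2=o_P(\varepsilon),\qquad\|D^*\|_{5/2}=O_P(\varepsilon).\tag{9}$$
Let $\check\nu$ be the reflection of $\nu$ about zero. The function $vTD^*$ is the sum of $avD^*$ and a translate of $-bv(1+\cdot)D^*$. Thus (9) and Lemma 2(c) give
$$\|D^**\nu\|_2=o_P(\varepsilon),\qquad\|(vTD^*)*\check\nu\|_2=o_P(\varepsilon).\tag{10}$$

*Step 3. The loss of $f^*$.* For the present kernels, (5) holds at every point if $D(x-1)$ is replaced by its left limit. Lemma 4(b) therefore yields
$$|f^*-f_0|\le C\sqrt\varepsilon\,f_0\quad\text{everywhere}.\tag{11}$$
For $\sigma>0$, inequality (6) and the inequalities of Hölder and Young give
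$$\int_{f_0>0}\frac{(D^**\nu)^2}{f_0}\le\sigma^{-1}\|D^**\nu\|_2^2+C\|D^*\|_{5/2}^2\,|\{0<f_0<\sigma\}|^{1/5}.$$
Since $\sigma$ is arbitrary, (9) and (10) imply
$$\int_{f_0>0}\frac{(D^**\nu)^2}{f_0}=o_P(\varepsilon^2).\tag{12}$$
By (11), (5), (12) and (7),
$$h^2(f^*,f_0)=\frac{1+O(\sqrt\varepsilon)}8\int_{f_0>0}\frac{(f^*-f_0)^2}{f_0}=\frac18\int J(D^*)^2+o_P(\varepsilon^2).$$
Lemma 2(c) and (9) now give
$$\varepsilon^{-2}h^2(f^*,f_0)\xrightarrow{P}L_\eta:=2^{-5/3}\,\mathbb EZ^2\int_{E\cap\{g>0\}}(g^2I)^{1/3},\tag{13}$$
and $L_\eta\uparrow L$ as $\eta\downarrow0$. Put $d_n=h(\hat f_n,f^*)$. By Theorem 2 and (13), there is a constant $K$, independent of $\eta$, such that $P(d_n\le K\varepsilon)\to1$.

*Step 4. The likelihood inequality.* We apply van de Geer's inequality for convex models [2], with $f^*$ in place of the true density. Take $n$ so large that $f^*\ge f_0/2$, and put
$$\phi=\frac{\hat f_n-f^*}{\hat f_n+f^*},\qquad\text{with }0/0=0.$$
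Since $(\hat f_n+f^*)/2\in\mathcal F$, we have $0\le\int\log(1+\phi)\,dP_n\le\int\phi\,dP_n$. Both $\hat f_n$ and $f^*$ integrate to one, so
$$-\int\phi f^*=\frac12\int\frac{(\hat f_n-f^*)^2}{\hat f_n+f^*}\in[d_n^2,2d_n^2].$$
It follows that $\int\phi^2dP\le8d_n^2$ and
$$d_n^2\le\int\phi\,d(P_n-P)-\int\phi\,(f^*-f_0).\tag{14}$$
Almost surely, only $G$ and $B$ contribute to the right-hand side.

*Step 5. The contribution of $G$.* Write
$$\phi\mathbf 1_G=\tfrac12v(\hat f_n-f^*)+R,\qquad R=\tfrac12v\phi\,(2f_0-\hat f_n-f^*).$$
All members of $\mathcal F$ have variation at most $\operatorname{var}k$, and $\hat f_n+f^*$ is bounded away from zero on $G$. Hence $\phi\mathbf 1_G$ and $R$ have uniformly bounded variations and $L_2$-norms $O_P(\varepsilon)$. By the Cauchy–Schwarz inequality, $\|R\|_1=O_P(\varepsilon^2)$.

Lemma 1(a), (b) and (11) show that twice the contribution of $G$ to (14) equals
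$$\xi\big(v(\hat f_n-f^*)\big)-\int v(\hat f_n-f^*)(f^*-f_0)+o_P(\varepsilon^2).\tag{15}$$
Let $\Delta=\hat F_n-F^*$. Then $\operatorname{var}\Delta\le2$, and $\|\Delta\|_2=O_P(\varepsilon)$ by Lemma 4(a). Expand both differences in (15) using (5). The term $\xi(v\cdot(\Delta*\nu))$ is $o_P(\varepsilon^2)$ by Lemma 1(c). By (10), so are
$$\int v(\hat f_n-f^*)(D^**\nu)\qquad\text{and}\qquad\int(\Delta*\nu)\,vTD^*=\int\Delta\cdot\big((vTD^*)*\check\nu\big).$$
In view of (7), expression (15) therefore equals
$$\xi(vT\Delta)-\int J\Delta D^*+o_P(\varepsilon^2).$$
By (9) and Lemma 1(b), replacing $F^*$ with $\tilde F$ changes this by $o_P(\varepsilon^2)$. Inequality (8) then shows that the contribution of $G$ is bounded above by $o_P(\varepsilon^2)$.

*Step 6. The contribution of $B$.* Almost everywhere on $B$ we have $f^*-f_0=D^**\nu$. Thus $\int_B\phi(f^*-f_0)=o_P(\varepsilon^2)$, by (12) and the Cauchy–Schwarz inequality.

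Put $\chi(s,t)=(s^2-t^2)/(s^2+t^2)$. Let $\Phi$ consist of those functions $\chi(\sqrt f,\sqrt{f'})\mathbf 1_B$, with $f,f'\in\mathcal F$ and $f'\ge f_0/2$, whose $L_2(P)$-norm is less than $3K\varepsilon$. If $d_n\le K\varepsilon$, then $\phi\mathbf 1_B\in\Phi$.

For $s\ge0$ and $t\ge\sqrt{f_0/2}$, the function $\chi$ is monotonic in each variable, with partial derivatives bounded in absolute value by $2/t\le\sqrt{8/f_0}$. Take brackets of $L_2(\mathbf 1_Bdx)$-size $\delta$ for $\sqrt f$ and $\sqrt{f'}$, and truncate them from below at $0$ and $\sqrt{f_0/2}$, respectively. They yield brackets for $\Phi$ of $L_2(P)$-size at most $6\delta$. By Lemma 3 and (1),
$$H_B(\delta,\Phi,P)\le C\eta^{1/2}/\delta.$$
Inequality (2), with $\delta=3K\varepsilon$, gives
$$\limsup_{n\to\infty}\ \varepsilon^{-2}\,\mathbb E\sup_{\psi\in\Phi}\Big|\int\psi\,d(P_n-P)\Big|\le C\eta^{1/4}.$$
In the last two displays, $C$ does not depend on $\eta$.

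*Step 7. Conclusion.* By (14), Steps 5 and 6, and Markov's inequality,
$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}P(d_n>t\varepsilon)=0\qquad\text{for every }t>0.\tag{16}$$
Since $|h(\hat f_n,f_0)-h(f^*,f_0)|\le d_n$, relations (13) and (16) prove the convergence in probability. Theorem 2 upgrades it to convergence in mean of every order. The limit $L$ vanishes exactly when $g=0$ almost everywhere, that is, when $\theta_0$ is singular.

Finally, Lemma 4(a) gives $\|\hat F_n-F^*\|_p\le Cd_n$ for $1\le p\le2$, with $C$ independent of $\eta$. By Lemma 2(c) and (9),
$$\varepsilon^{-p}\|D^*\|_p^p\xrightarrow{P}\mathbb E|Z|^p\int_{E\cap\{g>0\}}(4g/I)^{p/3}.$$
As $I$ is bounded away from zero, these integrals increase to a finite limit when $\eta\downarrow0$. Another application of (16) completes the proof. □

We return to the two kernels of [10], with $\theta_0$ uniform. For $k(x)=2x\mathbf 1_{[0,1]}(x)$, we have $I(y)=4/(1-y^2)$, and
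$$n^{1/3}h(\hat f_n,f_0)\xrightarrow{P}\Big(\frac{\mathbb EZ^2}2\int_0^1(1-t^2)^{-1/3}dt\Big)^{1/2}\approx0.413.$$
For $k(x)=[3-12x(1-x)]\mathbf 1_{[0,1]}(x)$, we have $I(y)=36/(1-(2y-1)^6)$, and
$$n^{1/3}h(\hat f_n,f_0)\xrightarrow{P}\Big(\frac{9^{1/3}\,\mathbb EZ^2}2\int_0^1(1-t^6)^{-1/3}dt\Big)^{1/2}\approx0.552.$$
For both kernels, the factor $(\log n)^{1/6}$ in [10] can be dropped for every mixing distribution. The rate $n^{-3/8}(\log n)^{1/8}$, whose proof was questioned in [10], is false for every mixing distribution that is not singular.
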